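\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,graphicx,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vpi}{{\bm\pi}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\peel}{\textsc{Pull-Peel}}

\title{Near-Optimal Decentralized Stochastic Nonconvex Optimization\\ over Time-Varying Row-Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of decentralized stochastic nonconvex optimization when the row-stochastic mixing matrix changes from round to round and the gradient noise is heavy-tailed.
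Consider $n$ agents, spectral gap $1-\beta$, and equilibrium skewness $\kappa$.
For linear-spanning algorithms that mix one vector per round, the optimal number of rounds for finding an $\epsilon$-stationary point is $\tilde\Theta\big((\chi+\sqrt{\chi}\,L\Delta\epsilon^{-2})/(1-\beta)\big)$, where $\chi=\min\{n,\sqrt\kappa\}$.
On a large network, skewness therefore costs a factor $\kappa^{1/4}$.
Its cost is only logarithmic on static row-stochastic networks and on time-varying column-stochastic networks.
Our algorithm attains this bound together with the optimal sample complexity for every $n$, and both results extend to messages of any number of vectors.
\end{abstract}

\section{Introduction}

We consider $n$ agents that cooperate to solve
\begin{align}\label{prob}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E_{\zeta\sim\mathcal D_i}[F_i(x;\zeta)].
\end{align}
Each $f_i$ is $L$-smooth and possibly nonconvex, and the distributions $\mathcal D_i$ may differ arbitrarily.
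The gradient noise has $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$.
The agents communicate by pulling: each one receives a weighted average of what its in-neighbors transmit, and no sender knows the weights that its own message will get.
We write $\Delta$ for the initial function value gap and abbreviate
\[
\Lambda:=L\Delta/\epsilon^2\qquad\text{and}\qquad S:=(\sigma/\epsilon)^{p/(p-1)}.
\]

For a fixed row-stochastic matrix, Wang, Liu, and Luo~\cite{wang} find an $\epsilon$-stationary point in $\tilde O(\Lambda/(1-\beta))$ rounds, nearly matching the lower bound of Liang et al.~\cite{liangrow}.
The skewness $\kappa$ of the equilibrium vector enters only through a logarithm, as it does for column-stochastic matrices~\cite{liangcol}.
This suggests that pulling is as efficient as pushing.
However, their \textsc{Pull-Diag} correction estimates the equilibrium vector and divides by it, which requires the matrix to stay fixed.
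Link failures and fluctuating transmission powers, the usual motivations for directed models, make the matrix change.
The equilibrium weights then depend on future rounds and cannot be estimated in advance.
The first exactly convergent method for this setting is recent~\cite{pulm}.
It uses exact gradients, and no matching lower bound is known.

In this paper, we find the optimal complexity for time-varying row-stochastic networks and show that pulling is polynomially harder than pushing.
Table~\ref{tab} compares the bounds. There are three main results.
\begin{itemize}
\item We give a deterministic protocol, \peel, that sums the agents' vectors in $\tilde O(\min\{n,\sqrt\kappa\}/(1-\beta))$ rounds on every admissible sequence of matrices.
\item We combine it with a normalized multilevel gradient method (Theorem~\ref{thm:upper}).
The method takes $\tilde O((\chi+\sqrt\chi\Lambda)/(1-\beta))$ rounds and $O(n+(\sqrt n+S)\Lambda)$ samples.
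The sample bound is optimal for every $n$, and it improves on~\cite{wang} even for static networks when $n\gg S$.
\item We prove a communication lower bound that matches up to logarithmic factors (Theorem~\ref{thm:lower}).
It holds for randomized algorithms with exact gradients, unlimited memory and local computation, and free exchange of scalars, on a matrix sequence fixed in advance.
The bounds in \cite{lu,yuan,liangcol,liangrow} rely on long paths in the network.
For $\beta=1/2$, our hard network has diameter two in every round.
\end{itemize}
As in~\cite{liangrow}, optimality refers to linear-spanning algorithms that access the network by multiplying with the mixing matrices (Definition~\ref{dfn:alg}).

\begin{table}[t]
\centering
\caption{Complexity of finding an $\epsilon$-stationary point with one vector per message, where $\chi=\min\{n,\sqrt\kappa\}$.
The term $n\Lambda$ in the first row arises because every agent draws at least one sample per iteration.
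The entry for PULM is obtained by inserting Lemma~\ref{lem:window} into the averaging guarantee \cite[Theorem~1]{pulm}.}\label{tab}
\vskip0.2cm
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Method & Samples & Communication rounds & Network\\
\midrule
DNSGD-PD \cite{wang} & $O((n+S)\Lambda)$ & $\tilde O(\Lambda/(1-\beta))$ & static, row-stochastic\\
Theorem~\ref{thm:easy} & $O(n+(\sqrt n+S)\Lambda)$ & $\tilde O(\Lambda/(1-\beta))$ & static, row-stochastic\\
Theorem~\ref{thm:easy} & $O(n+(\sqrt n+S)\Lambda)$ & $\tilde O(\Lambda/(1-\beta))$ & time-varying, column-stochastic\\
\midrule
Gradient descent with PULM \cite{pulm} & exact gradients & $\tilde O(n\kappa\Lambda/(1-\beta))$ & time-varying, row-stochastic\\
Theorem~\ref{thm:upper} & $O(n+(\sqrt n+S)\Lambda)$ & $\tilde O((\chi+\sqrt\chi\Lambda)/(1-\beta))$ & time-varying, row-stochastic\\
Lower bounds (Section~\ref{sec:lower}) & $\Omega(n+(\sqrt n+S)\Lambda)$ & $\tilde\Omega((\chi+\sqrt\chi\Lambda)/(1-\beta))$ & time-varying, row-stochastic\\
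\bottomrule
\end{tabular}}
\end{table}

\section{Related Work}

Optimal rates are known, up to logarithms, for doubly-stochastic networks, both static~\cite{lu,yuan} and time-varying~\cite{kovalev,huang}.
Liang et al.~\cite{liangcol,liangrow} established the role of $\beta$ and $\kappa$ on static directed networks, using \textsc{Push-Sum}~\cite{kempe} and \textsc{Pull-Diag}~\cite{mai}.
Methods for time-varying directed networks mostly need column-stochastic weights~\cite{nedic}, and stochastic Push-Pull can lose its linear speedup there~\cite{limits}.
The closest work is PULM~\cite{pulm}, which uses only row-stochastic matrices.
It tracks the coefficient of every input vector and steers it to $1/n$.
We also track coefficients, but we steer them differently.
For heavy-tailed noise, normalization gives optimal rates on one machine~\cite{hubler,liu}, and decentralized results appear in~\cite{yu,wang,armacki}.

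Several of our tools have earlier sources.
Altschuler and Parrilo~\cite{ap} showed that arcsine-distributed inverse step sizes accelerate gradient descent despite time-varying curvature, and observed that the same law is optimal for the adversary.
Lemma~\ref{lem:laws} is a counterpart for small powers in place of the logarithm, and it rests on a classical identity for Riesz potentials~\cite{polya}.
Our gradient estimator adapts recursive, nested, and tree-structured variance reduction~\cite{spider,snvrg,arora}.
Our hard functions use the chain and soft-projection ideas of Carmon et al.~\cite{carmon}.
Spreading each link of a chain over many components also underlies the finite-sum lower bound of Peng, Tang, and Jia~\cite{peng}.

\section{Preliminaries}

This section fixes the notation, the assumptions, and the class of algorithms.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_2$ for the spectral norm, $\one$ for the all-ones vector, and $e_i$ for the $i$th coordinate vector.
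Constants in sample bounds may depend on $p$. All other constants are absolute.
A tilde hides polylogarithmic factors in $n$, $\kappa$, $\Lambda$, $\sigma/\epsilon$, and $G/\epsilon$, where $G$ is defined below.

\subsection{Problem Setting}

Round $k\ge1$ uses a nonnegative matrix $A_k\in\R^{n\times n}$ with $A_k\one=\one$.
The sequence is fixed in advance and is unknown to the agents.

\begin{asm}\label{asm:net}
There are positive probability vectors $\vpi_k$ such that, with $\Pi_k=\diag(\vpi_k)$, for all $k$,
\[
\vpi_k^\top=\vpi_{k+1}^\top A_k,\qquad
\big\|\Pi_{k+1}^{1/2}(A_k-\one\vpi_k^\top)\Pi_k^{-1/2}\big\|_2\le\beta<1,\qquad
\frac{\max_i\pi_{k,i}}{\min_i\pi_{k,i}}\le\kappa .
\]
\end{asm}

The vectors $\vpi_k$ form the absolute probability sequence of the matrices; see, for example, \cite{nedicliu}.
For a constant sequence, we recover the generalized spectral gap and the equilibrium skewness used in~\cite{liangrow,wang}.
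Without loss of generality, all algorithms start at the origin.

\begin{asm}\label{asm:f}
Every $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\norm{\nabla f_i(0)}\le G$.
\end{asm}

\begin{asm}\label{asm:noise}
A query of agent $i$ at $x$ draws a fresh $\zeta\sim\mathcal D_i$ and returns $\nabla F_i(x;\zeta)$, where $\E[\nabla F_i(x;\zeta)]=\nabla f_i(x)$ and $\E\norm{\nabla F_i(x;\zeta)-\nabla f_i(x)}^p\le\sigma^p$, with $\sigma>0$ and $p\in(1,2]$.
\end{asm}

The constant $G$ concerns only the initial point and will appear only inside a logarithm.
We do not assume that the sample functions are smooth.

\begin{dfn}\label{dfn:alg}
In a \emph{linear-spanning algorithm of width $w\in[n]$}, agent $i$ holds a subspace $\mathcal M_i\subseteq\R^d$, initially $\{0\}$.
Between rounds, it may make finitely many oracle queries at points of $\mathcal M_i$, adding each answer to $\mathcal M_i$.
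In round $k$, it transmits $z_i^1,\dots,z_i^w\in\mathcal M_i$ and adds the $w$ vectors $\sum_j[A_k]_{ij}z_j^c$, $c\in[w]$, to $\mathcal M_i$.
Its output $\hat x_i$ lies in $\mathcal M_i$.
Its choices after round $k-1$, including the transmission in round $k$, may depend on shared randomness, the history of all agents and matrices through round $k-1$, its own new oracle answers, and row $i$ of $A_k$.
\end{dfn}

Thus scalar control information is free in the lower bound.
Our algorithm sends only $O(n)$ extra scalars per message, as do \textsc{Pull-Diag} and PULM.
Like those methods, it assumes that the agents know $n$ and their own indices.
For general width, we put
\begin{align}\label{eq:chi}
\chi:=\min\{\sqrt\kappa,\ n/w\}.
\end{align}

\section{The Algorithm and Main Results}\label{sec:upper}

We first show how to sum vectors and then how to optimize with few large sums.
Both use windows of $K:=\lceil\ln(2n\kappa)/(1-\beta)\rceil$ rounds.

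\begin{lem}\label{lem:window}
Under Assumption~\ref{asm:net}, the product $\Phi=A_{k+K-1}\cdots A_k$ satisfies $\pi_{k,j}/2\le\Phi_{ij}\le3\pi_{k,j}/2$ for all $i,j,k$.
\end{lem}

A window supports two operations.
In a \emph{gather}, agent $i$ starts from the pair $(z_i,e_i)$, and agent $1$ ends with $(\sum_i\phi_iz_i,\phi)$, where $\phi^\top$ is the first row of $\Phi$.
By Lemma~\ref{lem:window}, the entries of $\phi$ are within a factor $3\kappa$ of each other.
In a \emph{broadcast}, agent $1$ starts from $(z,1)$ and the others start from zero.
Agent $i$ ends with $\Phi_{i1}(z,1)$ and recovers $z$ by division.

The weights of a gather become known only after it ends.
We therefore maintain the coefficient $r_i$ of $z_i$ that is still missing from the sum.
If the agents send $r_iz_i$ and agent $1$ adds $\lambda$ times the result to its running total, then $r_i$ becomes $(1-\lambda\phi_i)r_i$.
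A step that increases no $|r_i|$ can be limited to a contraction factor of $1-O(1/\kappa)$.
We allow some residuals to grow and measure progress by $\sum_i|r_i|^\theta$ with a small exponent $\theta$.
Part (a) of the next lemma shows what this gains.
Part (b) will show that it is nearly the best possible.

\begin{lem}\label{lem:laws}
Let $R\ge3$ and $\theta=1/(2+\ln R)$.
\begin{enumerate}
\item[(a)] There is a random variable $\lambda$ with $\E|1-\lambda\xi|^\theta\le1-\theta/(2\sqrt R)$ for every $\xi\in[1,R]$.
\item[(b)] There is a law $\mathcal P_R$ on $[1,R]$, with a density, such that $\xi\sim\mathcal P_R$ satisfies, for every $a\in\R$,
\[
\E|1-a\xi|^{-\theta}\le\rho:=1+7\theta/\sqrt R\le3\qquad\text{and}\qquad\E|\xi-a|^{-\theta}\le3 .
\]
\end{enumerate}
\end{lem}

Algorithm~\ref{alg:peel} replaces the random step by an exact line search.
The best step always sets one residual to zero, so the protocol is also fast when few agents take part.
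For width $w$, we split $I$ into $w$ parts of size at most $\lceil|I|/w\rceil$, run the algorithm on them in parallel, and add the outputs.

\begin{algorithm}[t]
\caption{$\peel(\{z_i\}_{i\in I},\delta)$}\label{alg:peel}
\begin{algorithmic}[1]
\STATE $\theta=1/(2+\ln(3\kappa))$;\quad $y=0$;\quad $r_i=1$ for $i\in I$;\quad $r_i=0$ and $z_i=0$ for $i\notin I$
\WHILE{$\max_i|r_i|>\delta$}
\STATE gather $\{r_iz_i\}$, so that agent $1$ obtains $\phi$ and $\bar z=\sum_i\phi_ir_iz_i$
\STATE agent $1$ picks $\lambda\in\{1/\phi_j:r_j\ne0\}$ that minimizes $\sum_i|r_i|^\theta|1-\lambda\phi_i|^\theta$
\STATE agent $1$ sets $y\leftarrow y+\lambda\bar z$ and $r_i\leftarrow(1-\lambda\phi_i)r_i$ for all $i$, and broadcasts $r$
\ENDWHILE
\STATE \textbf{Output:} $y$ at agent $1$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:peel}
Under Assumption~\ref{asm:net} and for $\delta\in(0,1)$, \peel{} returns $y$ with $\|y-\sum_{i\in I}z_i\|\le\delta\sum_{i\in I}\norm{z_i}$.
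It uses at most $2K\min\{\lceil|I|/w\rceil,M\}$ rounds, where
\[
M:=\Big\lceil2\sqrt{3\kappa}\,\big((2+\ln(3\kappa))\ln n+\ln(1/\delta)\big)\Big\rceil .
\]
\end{lem}

\begin{remark}
The proof uses only that each window product is positive and that its first row has bounded ratios.
It therefore covers the setting of~\cite{pulm}, where products of $B$ consecutive matrices have entries at least $\eta_0$.
There it gives $\tilde O(B\min\{n,\eta_0^{-1/2}\})$ rounds per average, compared with the guarantee $\tilde O(B/\eta_0)$ for PULM.
\end{remark}

Summing over all agents in every iteration would cost $\tilde O(\chi\Lambda/(1-\beta))$ rounds.
Algorithm~\ref{alg:main} does so only once every $2^J$ iterations.
In between, it estimates gradient differences from sampled agents.
The noise in such a difference does not shrink with the distance between the two points, so adding up one-step differences would accumulate noise.
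We use differences over dyadic intervals, and every estimate then contains at most one term from each level.

The \emph{level} $j(t)$ of iteration $t$ is the largest $j\le J$ such that $2^j$ divides $t$. In particular, $j(0)=J$.
Each occurrence of $g_i(x;b)$ denotes the mean of $b$ fresh stochastic gradients of $f_i$ at $x$.
The parameters are
\begin{align}\label{eq:par}
\begin{gathered}
\eta=\frac{\epsilon}{18L},\qquad T=\lceil72\Lambda\rceil,\qquad J=\min\Big\{\Big\lceil\frac{\log_2n}2\Big\rceil,\lceil\log_2T\rceil\Big\},\qquad N=\Big(\frac{184\,\sigma}{(p-1)\epsilon}\Big)^{\frac p{p-1}},\\
B_j=4^j(J-j)^4\ \ (j<J),\qquad B_J=n,\qquad b_j=\Big\lceil\frac{2^{j/2}N}{B_j}\Big\rceil,\qquad
\delta=\frac{\epsilon}{8(G+L\eta T+(2J+1)\sigma)} .
\end{gathered}
\end{align}

\begin{algorithm}[t]
\caption{Normalized Multilevel Gradient Descent with \peel}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x_0=0$
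\FOR{$t=0,1,\dots,T-1$}
\STATE $j=j(t)$
\IF{$j=J$}
\STATE agent $1$ broadcasts $x_t$
\STATE $z_i=g_i(x_t;b_J)/n$ for all $i$;\quad $v_t=\peel(\{z_i\}_{i\in[n]},\delta)$
\ELSE
\STATE agent $1$ draws $i_1,\dots,i_{B_j}$ independently and uniformly from $[n]$, and broadcasts $x_t$ with the number of times each agent was drawn
\STATE $z_i=B_j^{-1}\sum_{l:\,i_l=i}\big(g_i(x_t;b_j)-g_i(x_{t-2^j};b_j)\big)$ for $i\in I=\{i_1,\dots,i_{B_j}\}$
\STATE $v_t=v_{t-2^j}+\peel(\{z_i\}_{i\in I},\delta)$
\ENDIF
\STATE agent $1$ sets $x_{t+1}=x_t-\eta v_t/\norm{v_t}$, or $x_{t+1}=x_t$ if $v_t=0$
\ENDFOR
\STATE \textbf{Output:} $\hat x_i\sim{\rm Unif}\{x_0,\dots,x_{T-1}\}$ at each agent $i$
\end{algorithmic}
\end{algorithm}

The analysis combines the usual descent inequality for normalized steps~\cite{cutkosky,hubler} with a bound on the estimator.

\begin{lem}\label{lem:descent}
Under Assumption~\ref{asm:f}, we have
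$f(x_{t+1})\le f(x_t)-\eta\norm{\nabla f(x_t)}+2\eta\norm{v_t-\nabla f(x_t)}+L\eta^2/2$.
\end{lem}

\begin{lem}\label{lem:est}
Under Assumptions~\ref{asm:net}--\ref{asm:noise}, every $t<T$ satisfies
\[
\E\norm{v_t-\nabla f(x_t)}\le2L\eta+\frac{23\,\sigma}{(p-1)N^{1-1/p}}+\delta\big(G+L\eta T+(2J+1)\sigma\big).
\]
\end{lem}

The three terms come from sampling agents, from gradient noise, and from inexact summation.
They lead to our upper bound.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{asm:net}--\ref{asm:noise} hold with $n\ge2$ and $\Lambda\ge1$.
Algorithm~\ref{alg:main} with parameters \eqref{eq:par} and width $w$ guarantees $\E\norm{\nabla f(\hat x_i)}\le\epsilon$ for all $i$.
It uses
\[
O\big(n+(\sqrt n+S)\Lambda\big)\ \text{samples}\qquad\text{and}\qquad
\tilde O\left(\frac{\chi+(1+\sqrt{\chi/w}\,)\Lambda}{1-\beta}\right)\ \text{rounds}.
\]
\end{thm}

\section{The Optimality and Discussion}\label{sec:lower}

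The lower bound reduces to a question about subspaces.
There are $m$ groups of agents, and group $i$ holds $e_i\in\R^m$.
In each step, the groups choose coefficients, the network multiplies them by fresh random weights, and the resulting vectors become public.
The agents try to build a vector close to $\one$.
We call a subspace $W\subseteq\R^m$ \emph{safe} if
\[
\norm{\one-y}^2\ge m/2\qquad\text{for all }i\in[m]\text{ and all }y\in W+\R e_i .
\]

\begin{lem}\label{lem:game}
There is an absolute constant $C_0\ge2$ with the following property.
Let $1\le q\le\sqrt R/100$ and $m\ge C_0wq\ln^3(mR)$.
Let $(\mathcal F_s)$ be a filtration.
For $s\in[q]$, let $C_s\in\R^{m\times w}$ be $\mathcal F_{s-1}$-measurable, and let $\xi_s\sim\mathcal P_R^{\otimes m}$ be $\mathcal F_s$-measurable and independent of $\mathcal F_{s-1}$.
Then $W=\sum_{s=1}^q\operatorname{range}(\diag(\xi_s)C_s)$ is safe with probability at least $3/4$.
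\end{lem}

For one fixed linear combination of the messages, Lemma~\ref{lem:laws}(b) shows that the residuals are unlikely to shrink.
The difficulty is that the combination is chosen after all weights are seen, and that it may cancel terms of arbitrary size.
We show that these sizes are bounded outside $wq+1$ coordinates.
We then build a supermartingale that tolerates a relative rounding of the terms, which makes a union bound affordable.

We next embed this question in a network.
Let $2\le m\le n/2$.
Choose disjoint groups $\mathcal S_1,\dots,\mathcal S_m$ of $\lfloor n/(2m)\rfloor$ agents each.
Their union $\mathcal S$ is the set of \emph{sources}, and $n/4\le|\mathcal S|\le n/2$.
The other agents are \emph{relays}, and $\nu$ is the uniform probability vector on them.
Put
\[
R=\kappa/12,\qquad\alpha=1-\beta^2,\qquad\tau=\lfloor1/\alpha\rfloor,\qquad A_k=(1-\alpha)P_k+\alpha\one\nu^\top .
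\]
Round $k$ is \emph{open} if $\tau$ divides $k$. In all other rounds, $P_k$ is the identity.
For the $s$th open round, take $\xi_s\in[1,R]^m$, and let $\bar\xi_s$ be the probability vector on $\mathcal S$ that is proportional to $\xi_{s,i}$ on $\mathcal S_i$.
Row $a$ of $P_k$ is then $e_a^\top$ for a source and $(e_a+\bar\xi_s)^\top/2$ for a relay.

\begin{lem}\label{lem:network}
If $\beta\in[1/2,1)$ and $\kappa\ge36$, these matrices satisfy Assumption~\ref{asm:net} for every choice of $\xi_1,\xi_2,\dots$.
\end{lem}

Finally, we make the agents answer the question many times in sequence.
Write $x=(x^1,\dots,x^T)$ with $x^j\in\R^m$, and let
\[
u=\one/\sqrt m,\qquad\psi(z)=z/\sqrt{1+\norm z^2},\qquad y_j=\langle u,\psi(x^j)\rangle,\qquad y_0=1 .
\]
Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Define
\begin{align}\label{eq:hard}
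h_i(x)=\sum_{j=1}^T\Big(\frac1{64}\norm{x^j}^2-\Gamma(y_{j-1})\big(1+\sqrt m\,\langle e_i,\psi(x^j)\rangle\big)\Big),\qquad h=\frac1m\sum_{i=1}^mh_i .
\end{align}

\begin{lem}\label{lem:hard}
The functions \eqref{eq:hard} have the following properties, where $C_1$ is an absolute constant.
\begin{enumerate}
\item[(a)] Each $h_i$ is $C_1\sqrt m$-smooth, and $h(0)-\inf h\le2T$.
\item[(b)] If $y_T\le3/4$, then $\norm{\nabla h(x)}\ge1/250$.
\item[(c)] If $y_j\le3/4$ and $x$ vanishes after block $j$, then $\nabla h_i(x)$ vanishes after block $j$, and its $j$th block lies in $\operatorname{span}\{x^j,e_i\}$.
\end{enumerate}
\end{lem}

After scaling, the chain has about $\Lambda/\sqrt m$ blocks.
With $m\approx w\chi$, each block takes about $\chi$ open rounds.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $n\ge4$, $w\in[n]$, $\beta\in[1/2,1)$, $\kappa\ge36$, and $\Lambda\ge73$.
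Consider any linear-spanning algorithm of width $w$ that uses at most
\[
\frac{c}{1-\beta}\left(\Lambda+\frac{\chi+\sqrt{\chi/w}\,\Lambda}{\ln^3(n\kappa)}\right)
\]
rounds.
There are a matrix sequence satisfying Assumption~\ref{asm:net}, a dimension $d$, and functions satisfying Assumption~\ref{asm:f} with $G=O(\sqrt n\,\epsilon)$, such that the algorithm with exact gradients has $\E\norm{\nabla f(\hat x_i)}>\epsilon$ for every $i$.
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to logarithms.
For $n\ge w\sqrt\kappa$, the coefficient of $\Lambda/(1-\beta)$ is $\tilde\Theta(1+\kappa^{1/4}/\sqrt w)$.
Sending a constant number of tracking or momentum vectors therefore cannot remove the dependence on $\kappa$.

For samples, we use the lower bound of Liu and Zhou \cite[Theorem~3.3]{liu}.
For sufficiently small $\epsilon$, it gives an $L$-smooth function with initial gap at most $\Delta$ and an oracle as in Assumption~\ref{asm:noise} on which every zero-respecting algorithm needs $\Omega(S\Lambda)$ queries.
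Linear-spanning algorithms are zero-respecting, so giving this function to all agents yields the same bound here, as observed in~\cite{wang}.
The other terms of Theorem~\ref{thm:upper} are necessary even without noise.

\begin{prop}\label{prop:samples}
For $n\ge4$ and $\Lambda\ge73$, a linear-spanning algorithm that guarantees $\E\norm{\nabla f(\hat x_i)}\le\epsilon$ needs $\Omega(n+\sqrt n\Lambda)$ exact gradient queries in the worst case.
\end{prop}

This rate is known for finite sums from~\cite{peng}. We include a short proof for our algorithm class because it follows from the same instance.

\begin{remark}
Theorem~\ref{thm:lower} concerns receivers that see only the mixed vectors, as in Definition~\ref{dfn:alg}.
This describes gossip methods with a prescribed weight rule, and channels that superpose transmissions.
It does not apply to protocols that read the message of each in-neighbor separately.
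\end{remark}

\section{Results for Static and Column-Stochastic Networks}\label{sec:easy}

The polynomial cost requires both time variation and pulling.
To state the comparison, we use the mirror image of Assumption~\ref{asm:net}.

\begin{asm}\label{asm:col}
The matrices $A_k$ are nonnegative with $\one^\top A_k=\one^\top$.
There are positive probability vectors $\vpi_k$ with $\max_i\pi_{k,i}/\min_i\pi_{k,i}\le\kappa$, $\vpi_{k+1}=A_k\vpi_k$, and $\|\Pi_{k+1}^{-1/2}(A_k-\vpi_{k+1}\one^\top)\Pi_k^{1/2}\|_2\le\beta<1$.
\end{asm}

\begin{thm}\label{thm:easy}
Let Assumptions~\ref{asm:f} and~\ref{asm:noise} hold with $n\ge2$ and $\Lambda\ge1$.
Suppose that Assumption~\ref{asm:net} holds with a constant sequence, or that Assumption~\ref{asm:col} holds.
Then each call to \peel{} in Algorithm~\ref{alg:main} can be replaced by one gather.
The resulting algorithm has width one, guarantees $\E\norm{\nabla f(\hat x_i)}\le\epsilon$, and uses $O(n+(\sqrt n+S)\Lambda)$ samples and $\tilde O(\Lambda/(1-\beta))$ rounds.
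\end{thm}

For example, take $\beta=1/2$, $\kappa=n^2$, and $w=1$.
In the settings of Theorem~\ref{thm:easy}, $\tilde O(\Lambda)$ rounds suffice.
Time-varying row-stochastic networks with the same parameters require $\tilde\Omega(n+\sqrt n\Lambda)$ rounds.

\section{Conclusion}

We have characterized decentralized nonconvex optimization with heavy-tailed noise over time-varying row-stochastic networks.
With one vector per message, its communication complexity has the form of a finite-sum problem with $\min\{n,\sqrt\kappa\}$ components, each costing about $1/(1-\beta)$ rounds.
Its sample complexity does not depend on the network.

A polylogarithmic gap remains in the number of rounds.
Our algorithm also uses a coordinating agent, known bounds on the problem parameters, and exact arithmetic.
Removing these requirements and extending the lower bound to nonlinear encodings of finite precision are natural next steps.

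\appendix

\section{Supporting Lemmas}

We need one martingale inequality and one computation from potential theory.

\begin{lem}[{\cite[Lemma~4.3]{liu}}]\label{lem:mart}
Let $d_1,\dots,d_k$ be an integrable martingale difference sequence in $\R^d$, and let $p\in[1,2]$.
Then $\E\|\sum_ld_l\|\le2\sqrt2\,\E[(\sum_l\norm{d_l}^p)^{1/p}]$.
\end{lem}

\begin{lem}\label{lem:riesz}
For $|s|\le1/3$, let $U_s(x)=\int_0^1|y-x|^{-s}[y(1-y)]^{(s-1)/2}\,dy$.
Then $U_s(x)=\pi/\cos(\pi s/2)$ for all $x\in[0,1]$.
For $h>0$, we have $U_s(-h)=U_s(0)-s\,\mathsf B_s\,\mathsf I_s$, where
\[
\mathsf B_s=\int_0^1[y(1-y)]^{(s-1)/2}\,dy\qquad\text{and}\qquad\mathsf I_s=\int_0^h[v(1+v)]^{-(1+s)/2}\,dv .
\]
\end{lem}

\begin{proof}
The first identity is classical~\cite{polya}, and we include a proof.
At $x\in\{0,1\}$, the integral is the beta value $\mathrm B(\frac{1-s}2,\frac{1+s}2)=\pi/\cos(\pi s/2)$.
For $x\in(0,1)$, consider $g(z)=(z-x)^{-s}z^{(s-1)/2}(z-1)^{(s-1)/2}$ on the upper half-plane, with principal branches.
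Its singularities are integrable, and $g(z)=1/z+O(|z|^{-2})$ at infinity.
On the real axis, $g$ is real outside $[0,1]$.
Its argument is $-\pi(1+s)/2$ on $(0,x)$ and $-\pi(1-s)/2$ on $(x,1)$, so $\operatorname{Im}g=-\cos(\pi s/2)|g|$ on both intervals.
Cauchy's theorem on large half-discs gives $\pi-\cos(\pi s/2)U_s(x)=0$.

For $a,v>0$, the substitution $y'=(1+v)y/(y+v)$ gives
\[
\int_0^1[y(1-y)]^{a-1}(y+v)^{-2a}\,dy=\mathrm B(a,a)[v(1+v)]^{-a}.
\]
Taking $a=(1+s)/2$ yields $\frac{d}{dv}U_s(-v)=-s\,\mathsf B_s[v(1+v)]^{-(1+s)/2}$.
Integration over $(0,h)$ proves the second identity.
\end{proof}

\section{The Proofs of Results in Section~\ref{sec:upper}}

\subsection{The Proof of Lemma~\ref{lem:window}}

The relations $A_l\one=\one$ and $\vpi_{l+1}^\top A_l=\vpi_l^\top$ give, by induction,
\[
\Phi-\one\vpi_k^\top=(A_{k+K-1}-\one\vpi_{k+K-1}^\top)\cdots(A_k-\one\vpi_k^\top).
\]
Hence $\|\Pi_{k+K}^{1/2}(\Phi-\one\vpi_k^\top)\Pi_k^{-1/2}\|_2\le\beta^K$.
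Every entry of every $\vpi_l$ is at least $1/(n\kappa)$, so
\[
\Big|\frac{\Phi_{ij}}{\pi_{k,j}}-1\Big|\le\frac{\beta^K}{\sqrt{\pi_{k+K,i}\,\pi_{k,j}}}\le n\kappa\beta^K\le\frac12 .
\]
This proves the lemma.\qed

\subsection{The Proof of Lemma~\ref{lem:laws}}

Let $h=1/(R-1)$.
We have $1/R\le h\le3/(2R)\le1/2$, $\theta\le1/3$, and $R^\theta\le\mathrm e$.
For $s=\pm\theta$, let $Y_s$ have the density $(y+h)^{-s}[y(1-y)]^{(s-1)/2}/U_s(-h)$ on $(0,1)$.
Put $X_s=(1+h)/(Y_s+h)\in[1,R]$.
For every real $a$,
\begin{align}\label{eq:equal}
\E|1-aX_s|^{-s}=\frac{U_s(a(1+h)-h)}{U_s(-h)} .
\end{align}

(a) Take $s=-\theta$ and $\lambda=X_s/R$.
For $a=\xi/R\in[1/R,1]$, we have $a(1+h)-h\in[0,1]$.
By Lemma~\ref{lem:riesz}, the right side of \eqref{eq:equal} equals $(1+\theta\,\mathsf B_s\mathsf I_s/U_s(0))^{-1}$.
Here $\mathsf B_s\ge\mathsf B_0=\pi$, $U_s(0)\le\pi/\cos(\pi/6)$, and
\[
\mathsf I_s\ge\sqrt{\frac23}\cdot\frac{2}{1+\theta}\,h^{(1+\theta)/2}\ge\sqrt{\frac{3}{2\mathrm eR}} .
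\]
With $x=\theta/\sqrt R\le1/3$, it follows that $\E|1-\lambda\xi|^\theta\le(1+0.6x)^{-1}\le1-x/2$.

(b) Take $s=\theta$, and let $\mathcal P_R$ be the law of $X_s$.
The function $U_s$ decreases away from $[0,1]$, so $U_s\le U_s(0)$ everywhere.
Moreover,
\[
U_s(-h)\ge(3/2)^{-1/3}\,\mathsf B_s\qquad\text{and}\qquad
\mathsf I_s\le\frac2{1-\theta}\,h^{(1-\theta)/2}\le3\sqrt{\frac{3\mathrm e}{2R}} .
\]
Thus \eqref{eq:equal} is at most $1+\theta\,\mathsf B_s\mathsf I_s/U_s(-h)\le1+7\theta/\sqrt R=\rho\le2.35$.
If $|a|\ge1/2$, then $\E|\xi-a|^{-\theta}=|a|^{-\theta}\E|1-\xi/a|^{-\theta}\le2^{1/3}\rho\le3$.
If $|a|<1/2$, then $|\xi-a|\ge1/2$, and the same bound holds.\qed

\subsection{The Proof of Lemma~\ref{lem:peel}}

It suffices to treat $w=1$.
Each iteration takes $2K$ rounds and preserves $y=\sum_{i\in I}(1-r_i)z_i$.
The stopping rule therefore gives the error bound.

Let $\Psi(\lambda)=\sum_i|r_i|^\theta|1-\lambda\phi_i|^\theta$.
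This continuous function is concave between consecutive points of $\{1/\phi_j:r_j\ne0\}$.
It decreases to the left of these points and increases to their right.
Its minimum over $\R$ is thus attained at one of them, and the algorithm finds it.
The chosen step turns a nonzero residual into zero, and zero residuals stay zero.
So there are at most $|I|$ iterations.

By Lemma~\ref{lem:window}, $\phi_i/\min_j\phi_j\in[1,R]$ with $R=3\kappa$.
Evaluating $\Psi$ at the random step of Lemma~\ref{lem:laws}(a), divided by $\min_j\phi_j$, shows that
\[
\min_\lambda\Psi(\lambda)\le\Big(1-\frac{\theta}{2\sqrt R}\Big)\sum_i|r_i|^\theta .
\]
After $M$ iterations, $\sum_i|r_i|^\theta\le n\exp(-M\theta/(2\sqrt R))\le\delta^\theta$, and the loop stops.\qed

\subsection{The Proof of Lemma~\ref{lem:descent}}

The claim is immediate if $v_t=0$.
Otherwise,
\[
\frac{\langle\nabla f(x_t),v_t\rangle}{\norm{v_t}}\ge\norm{v_t}-\norm{v_t-\nabla f(x_t)}\ge\norm{\nabla f(x_t)}-2\norm{v_t-\nabla f(x_t)},
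\]
and the $L$-smoothness of $f$ gives the result.\qed

\subsection{The Proof of Lemma~\ref{lem:est}}

Put $t_0=t$ and $t_{c+1}=t_c-2^{j(t_c)}$, stopping at the first $t_a$ of level $J$.
The levels strictly increase along this sequence, and $v_t$ is the sum of the outputs of \peel{} in iterations $t_0,\dots,t_a$.
Correspondingly,
\[
\nabla f(x_t)=\nabla f(x_{t_a})+\sum_{c<a}\big(\nabla f(x_{t_c})-\nabla f(x_{t_{c+1}})\big).
\]
We split $v_t-\nabla f(x_t)$ into three parts.

\emph{Sampling of agents.}
Let $c<a$ and $j=j(t_c)$.
Given the history before iteration $t_c$, the $B_j$ vectors $\nabla f_{i_l}(x_{t_c})-\nabla f_{i_l}(x_{t_{c+1}})$ are independent.
They have mean $\nabla f(x_{t_c})-\nabla f(x_{t_{c+1}})$ and norm at most $2^jL\eta$.
The expected error of their average is at most $2^jL\eta/\sqrt{B_j}=L\eta/(J-j)^2$.
The sum over distinct levels is at most $2L\eta$.

\emph{Gradient noise.}
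An iteration of level $j$ contributes at most $2B_jb_j$ oracle errors, each multiplied by $\pm1/(B_jb_j)$.
In chronological order, all these errors form a martingale difference sequence.
Since $B_jb_j\ge2^{j/2}N$, Lemma~\ref{lem:mart} and Jensen's inequality bound the expected norm of their sum by
\[
2\sqrt2\,\sigma\Big(2\sum_{j\ge0}(2^{j/2}N)^{1-p}\Big)^{1/p}
\le\frac{2\sqrt2\,\sigma}{N^{1-1/p}}\Big(\frac8{p-1}\Big)^{1/p}\le\frac{23\,\sigma}{(p-1)N^{1-1/p}} .
\]
Here we used $1-2^{-x}\ge x/2$ for $x\in[0,1]$.

\emph{Inexact summation.}
By Lemma~\ref{lem:peel}, each call has error at most $\delta\sum_i\norm{z_i}$.
At level $j<J$, we have $\E\sum_i\norm{z_i}\le2^jL\eta+2\sigma$.
At iteration $t_a$, we have $\norm{x_{t_a}}\le\eta t_a$, so $\E\sum_i\norm{z_i}\le G+L\eta t_a+\sigma$.
As $t_a+\sum_{c<a}2^{j(t_c)}=t$, the total is at most $\delta(G+L\eta T+(2J+1)\sigma)$.\qed

\subsection{The Proof of Theorem~\ref{thm:upper}}

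\emph{Accuracy.}
Since $T\ge72$, we have $\delta\le1/32$.
With the parameters \eqref{eq:par}, Lemma~\ref{lem:est} gives $\E\norm{v_t-\nabla f(x_t)}\le2L\eta+\epsilon/4$.
Summing Lemma~\ref{lem:descent} over $t$ yields
\[
\E\norm{\nabla f(\hat x_i)}\le\frac{\Delta}{\eta T}+\frac92L\eta+\frac\epsilon2\le\epsilon .
\]

\emph{Samples.}
An iteration of level $j$ uses at most $2(B_j+2^{j/2}N)$ samples.
At most $T/2^j$ iterations $t\ge1$ have level $j$.
Since $2^J\le2\sqrt n$, the levels $j<J$ use at most
\[
2T\sum_{j<J}\big(2^j(J-j)^4+2^{-j/2}N\big)=O\big(T(\sqrt n+N)\big)
\]
samples.
Iteration $0$ uses $O(n+\sqrt TN)$ samples, because $2^J\le2T$.
Other iterations of level $J$ exist only if $2^J<T$, and then $2^J\ge\sqrt n$.
There are at most $T/2^J\le T/\sqrt n$ of them, and they use $O(T(\sqrt n+N))$ samples.
Finally, $T=O(\Lambda)$ and $N=O(S)$.

\emph{Rounds.}
Let $M'=\min\{M,\lceil n/w\rceil\}=\tilde O(\chi)$.
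The broadcasts of the iterates take $KT$ rounds.
By Lemma~\ref{lem:peel}, the calls at levels $j<J$ take at most
\[
2KT\sum_{j<J}2^{-j}\min\Big\{1+\frac{4^jJ^4}{w},\,M'\Big\}\le2KT\Big(2+4J^2\sqrt{M'/w}\Big)
\]
rounds, where we used $\sum_j\min\{2^ja,2^{-j}b\}\le4\sqrt{ab}$.
The calls at level $J$ take at most $2KM'(1+T/\sqrt n)$ rounds.
Since $M'\le2n/w$, we have $M'/\sqrt n\le\sqrt{2M'/w}$.
The total is $O\big(K(M'+T+J^2T\sqrt{M'/w})\big)$, as claimed.\qed

\section{The Proofs of Results in Section~\ref{sec:lower}}

\subsection{The Proof of Lemma~\ref{lem:game}}

Let $\theta$ and $\rho$ be as in Lemma~\ref{lem:laws}, and put $\gamma=\theta/\sqrt R$, so that $\rho=1+7\gamma$.
Divide $\R^{wq}$ into $q$ blocks of size $w$.
Let $c_{s,i}\in\R^{wq}$ contain row $i$ of $C_s$ in block $s$ and zeros elsewhere, and put $g_i=\sum_s\xi_{s,i}c_{s,i}$.
Every $y\in W$ has a representation, for some $\lambda\in\R^{wq}$,
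\begin{align}\label{eq:rep}
y_i=\langle g_i,\lambda\rangle=\sum_{s=1}^qa_{s,i}\xi_{s,i},\qquad a_{s,i}=\langle c_{s,i},\lambda\rangle .
\end{align}
The vector $a_s=(a_{s,i})_i$ lies in $\operatorname{range}(C_s)$.
If $W$ is not safe, there are $y\in W$ and $i_0\in[m]$ with
\begin{align}\label{eq:bad}
\sum_{i\ne i_0}(1-y_i)^2<m/2 .
\end{align}
We construct two events, each of probability at least $7/8$, that together rule this out.

\paragraph{Step 1: volumes do not collapse.}
A \emph{selection} is a set $I\subseteq[m]$ with a map $i\mapsto s(i)\in[q]$ on $I$.
There are $(q+1)^m$ selections.
We use the Euclidean norm of wedge products, so $\|\bigwedge_iv_i\|$ is the volume spanned by the vectors $v_i$. An empty product has norm one.
Let $Q=(8(q+1)^m3^{mq})^{1/\theta}$, and let $\mathcal E_1$ be the event that every selection satisfies
\begin{align}\label{eq:vol}
\Big\|\bigwedge_{i\in I}c_{s(i),i}\Big\|\le Q\,\Big\|\bigwedge_{i\in I}g_i\Big\| .
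\end{align}
We claim that $\Pr(\mathcal E_1)\ge7/8$.

Let $b,b'$ be vectors and $\xi\sim\mathcal P_R$.
Projecting onto $b$ or onto $b'$ and applying Lemma~\ref{lem:laws}(b) gives
\[
\E\norm{b+\xi b'}^{-\theta}\le3\max\{\norm b,\norm{b'}\}^{-\theta}.
\]
Now let $P$ be a vector-valued polynomial in $m$ independent variables with law $\mathcal P_R$, affine in each variable.
Applying the last bound to one variable at a time gives
\begin{align}\label{eq:multi}
\E\norm P^{-\theta}\le3^m\norm b^{-\theta}\qquad\text{for every nonzero coefficient $b$ of $P$}.
\end{align}

Fix a selection, and define
\[
\omega_s=\bigwedge_{i\in I:\,s(i)\le s}\Big(\sum_{l\le s}\xi_{l,i}c_{l,i}\Big),\qquad
D_s=\Big\|\bigwedge_{i\in I:\,s(i)=s}c_{s,i}\Big\|,\qquad
Z_s=\Big(\frac{D_1\cdots D_s}{\norm{\omega_s}}\Big)^\theta .
\]
Here $Z_0=1$, and we set $Z_s=0$ when the numerator vanishes.
Given $\mathcal F_{s-1}$, the product $\omega_s$ is affine in each entry of $\xi_s$.
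Its coefficient of $\prod_{s(i)=s}\xi_{s,i}$ is $\pm\,\omega_{s-1}\wedge\bigwedge_{s(i)=s}c_{s,i}$.
This coefficient has norm $\norm{\omega_{s-1}}D_s$, because different blocks are orthogonal.
By \eqref{eq:multi}, $\E[Z_s\mid\mathcal F_{s-1}]\le3^mZ_{s-1}$, so $\E Z_q\le3^{mq}$.
The left side of \eqref{eq:vol} equals $D_1\cdots D_q$, and $\omega_q=\bigwedge_{i\in I}g_i$.
Markov's inequality and a union bound over selections prove the claim.

\paragraph{Step 2: the terms are bounded outside few coordinates.}
This step is a quantitative version of the linear algebra behind Rado's theorem on independent transversals~\cite{rado}.
Assume $\mathcal E_1$ and \eqref{eq:bad}.
Among selections that avoid $i_0$, let $k$ be the largest size for which the left side of \eqref{eq:vol} can be nonzero.
Then $k\le wq$.
Among those of size $k$, choose one that maximizes this left side. Call its set $I$ and the maximum $V$.
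By \eqref{eq:vol}, $\|\bigwedge_{j\in I}g_j\|\ge V/Q>0$.

Fix $i\notin I\cup\{i_0\}$ and $s\in[q]$.
Expanding each $g_j$ expresses $c_{s,i}\wedge\bigwedge_{j\in I}g_j$ through selections of size $k+1$ that avoid $i_0$.
This product is therefore zero, and $c_{s,i}=\sum_{j\in I}\alpha_jg_j$ for some scalars $\alpha_j$.
Expanding in the same way gives, for $j\in I$,
\[
|\alpha_j|\,\Big\|\bigwedge_{l\in I}g_l\Big\|=\Big\|c_{s,i}\wedge\bigwedge_{l\in I\setminus\{j\}}g_l\Big\|\le(qR)^{k-1}V .
\]
Hence $|\alpha_j|\le Q(qR)^m$.
By \eqref{eq:rep}, $a_{s,i}=\sum_{j\in I}\alpha_jy_j$, and \eqref{eq:bad} gives $|y_j|\le2m$ for $j\in I$.
Writing $I'=I\cup\{i_0\}$, we have $|I'|\le2wq$ and
\begin{align}\label{eq:range}
|a_{s,i}|\le H:=2m^2Q(qR)^m\qquad\text{for all }s\in[q]\text{ and }i\notin I' .
\end{align}
This bound is very large, but we only need that $\ln\ln H=O(\ln(mR))$, which holds because $q\le m$.

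\paragraph{Step 3: a supermartingale.}
Let $\hat a_s\in\R^m$ be any $\mathcal F_{s-1}$-measurable vectors. Define
\[
r_{s,i}=1-\sum_{l\le s}\hat a_{l,i}\xi_{l,i},\qquad
X_{s,i}=1+|r_{s,i}|^{-\theta}\Big(1+\gamma\sum_{l\le s}|\hat a_{l,i}|^\theta\Big).
\]
Almost surely no $r_{s,i}$ is zero, since $\mathcal P_R$ has a density.
Lemma~\ref{lem:laws}(b) gives
\[
\E\big[|r_{s,i}|^{-\theta}\mid\mathcal F_{s-1}\big]\le\rho|r_{s-1,i}|^{-\theta},\qquad
\E\big[|\hat a_{s,i}|^\theta|r_{s,i}|^{-\theta}\mid\mathcal F_{s-1}\big]\le3 .
\]
It follows that $\E[X_{s,i}\mid\mathcal F_{s-1}]\le1+\rho(X_{s-1,i}-1)+3\gamma\le\rho X_{s-1,i}$.
Given $\mathcal F_{s-1}$, the variables $X_{s,1},\dots,X_{s,m}$ are independent.
Since $X_{0,i}=2$ and $q\le\sqrt R/100$,
\begin{align}\label{eq:super}
\E\prod_{i=1}^m\frac{X_{q,i}}2\le\rho^{mq}\le\exp(0.07\,\theta m).
\end{align}

\paragraph{Step 4: relative rounding.}
Let $\delta_0=\gamma^{1/\theta}/(10qR)$.
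Let $\mathcal G$ consist of $0$ and the numbers $\pm\delta_0(1+\delta_0)^l$ for $0\le l\le l_0$, where $l_0$ is the least index with $\delta_0(1+\delta_0)^{l_0}\ge H$.
Round each real $a$ toward zero to a point $\hat a\in\mathcal G$. Then
\begin{align}\label{eq:round}
|a-\hat a|\le\delta_0\max\{1,|\hat a|\}\qquad\text{whenever }|a|\le H .
\end{align}
We have $|\mathcal G|=O(\delta_0^{-1}\ln(H/\delta_0))$ and $\ln(1/\delta_0)=O(\ln^2(mR))$.
Thus $\ln|\mathcal G|=O(\ln^2(mR))$.

The coordinatewise rounding of $C_sz$ is determined by the signs of $m|\mathcal G|$ affine functions of $z\in\R^w$.
Any $l$ affine functions on $\R^w$ have at most $\sum_{j\le w}2^j\binom lj\le(2l+1)^w$ sign patterns.
The vectors in $\operatorname{range}(C_s)$ therefore have at most $D:=(2m|\mathcal G|+1)^w$ different roundings.
List them in lexicographic order and pad the list with zero vectors to length $D$.
This list is $\mathcal F_{s-1}$-measurable.

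Each fixed index sequence in $[D]^q$ picks one vector $\hat a_s$ from each list, and Step 3 applies to these vectors.
By \eqref{eq:super}, Markov's inequality, and a union bound, there is an event $\mathcal E_2$ of probability at least $7/8$ on which all index sequences satisfy
\begin{align}\label{eq:E2}
\sum_{i=1}^m\ln\frac{X_{q,i}}2\le\ln8+q\ln D+0.07\,\theta m .
\end{align}

\paragraph{Step 5: the contradiction.}
Assume $\mathcal E_1$, $\mathcal E_2$, and \eqref{eq:bad}.
Take the index sequence for which $\hat a_s$ is the rounding of the vector $a_s$ in \eqref{eq:rep}.
Fix $i\notin I'$, and put
\[
\mu=\max\{1,|\hat a_{1,i}|,\dots,|\hat a_{q,i}|\},\qquad\mu'=\max\{1,\gamma^{1/\theta}\mu\}.
\]
By \eqref{eq:range} and \eqref{eq:round},
\[
|r_{q,i}|\le|1-y_i|+\delta_0qR\mu\le\mu'\big(|1-y_i|+0.1\big).
\]
Also $1+\gamma\sum_s|\hat a_{s,i}|^\theta\ge(\mu')^\theta$.
Hence $X_{q,i}-1\ge(|1-y_i|+0.1)^{-\theta}$.
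Using $X/2\ge\sqrt{X-1}$ and $\ln x\le x-1$, we obtain
\[
\ln\frac{X_{q,i}}2\ge\frac\theta2\big(0.9-|1-y_i|\big)\qquad(i\notin I').
\]
For $i\in I'$, we use $X_{q,i}\ge1$.
By \eqref{eq:bad} and the Cauchy--Schwarz inequality, $\sum_{i\notin I'}|1-y_i|\le m/\sqrt2$. Therefore
\[
\sum_{i=1}^m\ln\frac{X_{q,i}}2\ge\frac\theta2\big(0.19\,m-|I'|\big)-|I'|\ln2\ge0.09\,\theta m-2wq .
\]
Comparison with \eqref{eq:E2} gives $0.02\,\theta m\le2wq+\ln8+q\ln D=O(wq\ln^2(mR))$.
Since $1/\theta=O(\ln R)$, this says that $m=O(wq\ln^3(mR))$ with an absolute constant.
It contradicts the hypothesis when $C_0$ is large enough.\qed

\subsection{The Proof of Lemma~\ref{lem:network}}

Define the probability vectors
\[
\vpi_k^\top=\alpha\sum_{l\ge0}(1-\alpha)^l\,\nu^\top P_{k+l-1}\cdots P_k .
\]
They satisfy $\vpi_k^\top=\alpha\nu^\top+(1-\alpha)\vpi_{k+1}^\top P_k=\vpi_{k+1}^\top A_k$.

\emph{Skewness.}
Suppose that $o$ of the rounds $k,\dots,k+l-1$ are open.
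Then $\nu^\top P_{k+l-1}\cdots P_k$ equals $2^{-o}\nu^\top$ plus a nonnegative combination of the vectors $\bar\xi_s^\top$.
So $\vpi_k$ is constant on the relays, and its entries on the sources are within a factor $R$ of each other.
We have $o\ge1$ for $l\ge\tau$ and $o\le1$ for $l\le\tau$.
Since $\alpha\le3/4$, the total mass $b$ of the sources satisfies
\[
b\ge\tfrac12(1-\alpha)^{1/\alpha}\ge\tfrac1{13},\qquad
1-b\ge\tfrac12\big(1-(1-\alpha)^{\tau+1}\big)\ge\tfrac12(1-\mathrm e^{-1})\ge\tfrac3{10}.
\]
The ratio of the average source entry to a relay entry is $\frac b{1-b}\cdot\frac{n-|\mathcal S|}{|\mathcal S|}\in[1/12,7]$.
Thus $\vpi_k$ is positive, with skewness at most $12R=\kappa$.

\emph{Spectral gap.}
For $x\in\R^n$, the $\vpi_{k+1}$-mean of $A_kx$ is $\vpi_k^\top x$.
By Jensen's inequality,
\begin{align*}
\big\|\Pi_{k+1}^{1/2}(A_k-\one\vpi_k^\top)x\big\|^2
&=(1-\alpha)^2\operatorname{Var}_{\vpi_{k+1}}(P_kx)\\
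&\le(1-\alpha)^2\sum_a[\vpi_{k+1}^\top P_k]_a\,x_a^2\le(1-\alpha)\sum_a\pi_{k,a}x_a^2 .
\end{align*}
This is the required bound, because $1-\alpha=\beta^2$.\qed

\subsection{The Proof of Lemma~\ref{lem:hard}}

Write $\varrho=\sqrt{1+\norm z^2}$.
For a unit vector $v$, the function $z\mapsto\langle v,\psi(z)\rangle$ has values in $(-1,1)$, and
\begin{align}\label{eq:dpsi}
\nabla\langle v,\psi(z)\rangle=\big(v-\langle v,\psi(z)\rangle\psi(z)\big)/\varrho .
\end{align}
This gradient has norm at most $1$.
The Hessian is $-(vz^\top+zv^\top+\langle v,z\rangle\,\mathrm{Id})/\varrho^3+3\langle v,z\rangle zz^\top/\varrho^5$, which has norm at most $6$.
Averaging \eqref{eq:hard} over $i$ gives
\[
h(x)=\sum_{j=1}^T\Big(\frac1{64}\norm{x^j}^2-\Gamma(y_{j-1})(1+y_j)\Big).
\]

(a) Each summand of $h_i$ has Hessian norm $O(\sqrt m)$ and depends on at most two consecutive blocks.
The summands with even $j$ depend on disjoint blocks, as do those with odd $j$.
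So $h_i$ is $O(\sqrt m)$-smooth.
Moreover, $h(0)=-1$ and $h\ge-2T$.

(b) Let $j$ be the first index with $y_j<4/5$. Write $z=x^j$, $y=y_j$, and $\psi=\psi(z)$.
Then $\Gamma(y_{j-1})=1$, and the $j$th block of $\nabla h(x)$ is
\[
g=\frac{\varrho}{32}\psi-\frac a\varrho(u-y\psi),\qquad a=1+\Gamma'(y)(1+y_{j+1})\ge1,
\]
with $a=1$ if $j=T$.
We have $|y|\le\norm\psi$ and $\norm\psi^2=1-\varrho^{-2}$.
If $\varrho\le2$, then $\norm g\ge\varrho^{-3}-\varrho/32\ge1/16$.
If $\varrho>2$, then
\[
\langle g,\psi\rangle\ge\frac{3\varrho}{128}-\frac{ay}{\varrho^3},\qquad
-\langle g,u\rangle=\frac a\varrho(1-y^2)-\frac{\varrho y}{32}.
\]
For $y\le0$, the first relation gives $\norm g\ge3/64$.
For $0<y<4/5$, the two relations give
\[
2\norm g\ge\Big\langle g,\psi-\frac34u\Big\rangle\ge\frac{3\varrho}{128}(1-y)+\frac a\varrho\Big(\frac34\cdot\frac9{25}-\frac15\Big)\ge\frac3{320}.
\]
In every case, $\norm g\ge1/250$.

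(c) For all $l\ge j$, we have $y_l\le3/4$, and hence $\Gamma(y_l)=\Gamma'(y_l)=0$.
The blocks of $\nabla h_i(x)$ after $j$ therefore vanish.
Block $j$ equals $x^j/32-\Gamma(y_{j-1})\sqrt m\,\nabla\langle e_i,\psi(x^j)\rangle$, which lies in $\operatorname{span}\{x^j,e_i\}$ by \eqref{eq:dpsi}.\qed

\subsection{The Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Call a pair $(m,q)$ \emph{admissible} if it equals $(2,0)$, or if $m\le n/2$ and it satisfies the hypotheses of Lemma~\ref{lem:game} with $R=\kappa/12$.
We first show that every admissible pair gives a lower bound of
\begin{align}\label{eq:pair}
\Omega\Big(\frac{q+1}{1-\beta}\Big(1+\frac\Lambda{\sqrt m}\Big)\Big)
\end{align}
rounds.
We use the network of Lemma~\ref{lem:network} with independent weights $\xi_s\sim\mathcal P_R^{\otimes m}$.

\paragraph{The functions.}
Every relay has the zero function. Put
\[
r=\frac{3000\,C_1\sqrt m\,\epsilon}{L},\qquad T_0=\Big\lfloor\frac{\Lambda}{9\cdot10^6\,C_1\sqrt m}\Big\rfloor,\qquad T=\max\{1,T_0\}.
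\]
If $T_0\ge1$, each source in $\mathcal S_i$ has the function $\frac{Lr^2}{C_1\sqrt m}h_i(x/r)$.
By Lemma~\ref{lem:hard} and $1/4\le|\mathcal S|/n\le1/2$, these functions are $L$-smooth, the initial gap of $f$ is at most $\Delta$, and $\norm{\nabla f(x)}\ge3\epsilon$ whenever $y_T(x/r)\le3/4$.

If $T_0=0$, there is a single block, and each source in $\mathcal S_i$ has the function $\frac L2\norm x^2-17\epsilon\sqrt m\,\langle e_i,x\rangle$.
Its gradient lies in $\operatorname{span}\{x,e_i\}$.
Here $\nabla f(x)=\frac{|\mathcal S|}n(Lx-17\epsilon u)$, and the initial gap is at most $17^2\epsilon^2/(4L)\le\Delta$.

In both cases, $G=O(\sqrt m\,\epsilon)$.

\paragraph{The invariant.}
For a subspace $W\subseteq\R^m$, let
\[
\mathcal V(j,W)=\{x:\ x^j\in W\text{ and }x^l=0\text{ for }l>j\}.
\]
We divide the run into stages $j=1,\dots,T$, letting the algorithm send zeros after it halts.
During stage $j$, we maintain a safe subspace $W$ such that
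\begin{align}\label{eq:inv}
\mathcal M_a\subseteq\mathcal V(j,W)\ \text{ for relays }a,\qquad
\mathcal M_a\subseteq\mathcal V(j,W+\R e_i)\ \text{ for }a\in\mathcal S_i .
\end{align}
Each stage starts with $W=\{0\}$, which is safe because $m\ge2$.

Safety implies $\langle u,z\rangle\le\norm z/\sqrt2$ for $z\in W+\R e_i$.
So every vector $x$ held by an agent has $y_j(x/r)\le3/4$.
By Lemma~\ref{lem:hard}(c), or directly in the quadratic case, oracle queries preserve \eqref{eq:inv}.
In a round that is not open, an agent receives a combination of its own vectors and those of relays, which also preserves \eqref{eq:inv}.

In the $s$th open round, the relays additionally receive multiples of $\sum_i\xi_{s,i}\sum_{a\in\mathcal S_i}z_a^c$ for $c\in[w]$.
By \eqref{eq:inv}, block $j$ of $\sum_{a\in\mathcal S_i}z_a^c$ equals $[C_s]_{ic}\,e_i$ modulo $W$ for some scalar $[C_s]_{ic}$. We take this scalar to be zero if $e_i\in W$.
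The rows of $A_k$ that belong to sources are deterministic.
Hence $C_s$ is a function of the algorithm's randomness and $\xi_1,\dots,\xi_{s-1}$.
The inclusions \eqref{eq:inv} continue to hold after we replace $W$ by $W+\operatorname{range}(\diag(\xi_s)C_s)$.

We end the stage if the new $W$ is unsafe, or if this was open round number $q+1$ of the stage.
The next stage starts with \eqref{eq:inv} intact, since $\mathcal V(j,\R^m)=\mathcal V(j+1,\{0\})$.

\paragraph{The number of rounds.}
Until stage $T$ ends, every vector $x$ held by an agent has $\norm{\nabla f(x)}\ge3\epsilon$.
For the chain, this follows from $y_T(x/r)\le3/4$.
For the quadratic, safety gives $\norm{\nabla f(x)}\ge17\epsilon/(4\sqrt2)\ge3\epsilon$.

Call a stage \emph{short} if it contains at most $q$ open rounds.
No stage is short when $q=0$.
Otherwise, each stage starts at a stopping time, after which the weights are again independent with law $\mathcal P_R^{\otimes m}$.
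We apply Lemma~\ref{lem:game} to the next $q$ open rounds, using zero matrices if the stage ends earlier.
It shows that the stage is short with probability at most $1/4$.
By Markov's inequality, with probability at least $1/2$, at most $T/2$ stages are short.
On this event, stage $T$ does not end before round $\tau(q+1)T/2$.

Suppose that the algorithm uses fewer rounds than this.
By averaging, there is a fixed weight sequence for which stage $T$ is unfinished with probability at least $1/2$ over the algorithm's randomness.
For this sequence, $\E\norm{\nabla f(\hat x_i)}\ge3\epsilon/2$ for all $i$.
Since $\tau\ge1/(4(1-\beta))$ and $T=\Omega(1+\Lambda/\sqrt m)$, we obtain \eqref{eq:pair}.

\paragraph{The choice of $(m,q)$.}
The pair $(2,0)$ gives the bound $\Omega(\Lambda/(1-\beta))$.
Next, let
\[
\ell=\ln(n\kappa),\qquad q=\Big\lfloor\min\Big\{\frac{\sqrt R}{100},\frac{n}{4C_0w\ell^3}\Big\}\Big\rfloor ,
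\]
so that $q+1=\Omega(\chi/\ell^3)$.
If $q=0$, then $\chi=O(\ell^3)$, and the first bound already proves the theorem.
Otherwise, take $m=\lceil C_0wq\ell^3\rceil\le n/2$.
This pair is admissible, and
\[
\frac{q+1}{\sqrt m}\ge\sqrt{\frac{q+1}{2C_0w\ell^3}}=\Omega\Big(\frac{\sqrt{\chi/w}}{\ell^3}\Big).
\]
The larger of the two lower bounds proves the theorem.\qed

\subsection{The Proof of Proposition~\ref{prop:samples}}

Use the functions of Appendix~\ref{app:lower} with $m=\lfloor n/2\rfloor$, and let all agents share their vectors.
Suppose that the shared vectors lie in $\mathcal V(j,W)$, where $W$ is spanned by at most $m/2$ coordinate vectors.
Then $u$ is at distance at least $1/\sqrt2$ from $W$.
As before, every shared vector has gradient norm at least $3\epsilon$, and a query adds at most one coordinate vector to $W$.
When $\dim W$ exceeds $m/2$, we pass to $\mathcal V(j+1,\{0\})$.
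Each of the $T$ blocks thus takes more than $m/2$ queries, and $mT/2=\Omega(n+\sqrt n\Lambda)$.\qed

\section{The Proof of Theorem~\ref{thm:easy}}

The accuracy and sample bounds of Theorem~\ref{thm:upper} use only exact broadcasts and the error bound of Lemma~\ref{lem:peel}.
It suffices to provide both within $\tilde O(1/(1-\beta))$ rounds.

For a constant row-stochastic sequence, every gather has the same weight vector $\phi$.
Agent $1$ learns it in one initial gather and broadcasts it.
Afterwards, a gather of $\{z_i/\phi_i\}$ returns $\sum_iz_i$ exactly.

Under Assumption~\ref{asm:col}, take windows of $K'=\lceil\ln(3n\kappa/\delta)/(1-\beta)\rceil$ rounds.
The window product $\Phi$ satisfies
\[
\Phi-\vpi_{k+K'}\one^\top=(A_{k+K'-1}-\vpi_{k+K'}\one^\top)\cdots(A_k-\vpi_{k+1}\one^\top).
\]
As in the proof of Lemma~\ref{lem:window}, this gives $|\Phi_{ij}/\pi_{k+K',i}-1|\le n\kappa\beta^{K'}\le\delta/3$.
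In particular, $\Phi$ is positive, so broadcasts work as before.
With $z_j=0$ for $j\notin I$, agent $1$ forms the \textsc{Push-Sum} ratio $n\sum_j\Phi_{1j}z_j/\sum_j\Phi_{1j}$.
The coefficient of each $z_j$ in this ratio lies in $[1-\delta,1+\delta]$, which gives the required error bound.\qed

\end{document}
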